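# Lower bounds for mixed-integer and disjunctive formulations of knapsack sets with small coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer linear formulations of 0/1 knapsack sets that are fixed before the objective is known. For every $0<\delta<1$ there is $c>0$ such that, for large $N$ and $N^{1/c}\le\Delta\le 2^{N^c}$, some knapsack with $N$ items and total weight at most $\Delta$ has no formulation of gap $1+1/(16\Delta)$ with $N^{1-\delta}$ integer variables and $\Delta^c$ inequalities. A disjunction of $2^{N^{1-\delta}}$ such systems does not suffice either. By comparison, dynamic programming gives an exact formulation with $O(N\Delta)$ inequalities and no integer variables. A similar bound, with $N^{0.09}$ in place of $N^{1-\delta}$, holds for random knapsacks.

## 1 Introduction

This paper concerns the limits of disjunctions as a tool for tightening knapsack sets. Bienstock and McClosky [7] obtain a $(1+\epsilon)$-tight relaxation of the minimum knapsack problem by branching on a *signature*, a list of about $\epsilon^{-1}\log \epsilon^{-1}$ integer counts. Each term of their disjunction is a small linear program. The counts, however, are chosen by looking at the objective. The same is true of their disjunction for the maximum knapsack problem, and they note that this departs from the *a priori* strengthening sought by Van Vyve and Wolsey [22].

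We ask what a signature, or any other disjunction with small terms, can achieve a priori. Could a few well-chosen integer quantities, say polylogarithmically many in the weights or in $1/\epsilon$, replace the large network of the dynamic program? We show that they cannot, even if arbitrary continuous variables are added and the number of integer quantities is almost linear in the number of items.

#### 1.0.1 Knapsacks with small coefficients

Given positive integers $w_1,\dots,w_N$ and $b$, and a profit vector $p\ge0$, consider

$$\mathcal{KMAX}:\qquad v^Z(p)=\max\{p^Tx:\ w^Tx\le b,\ x\in\{0,1\}^N\}.$$

**Definition 1.1** *A $(k,s)$-formulation is a collection of at most $2^k$ polyhedra, called terms. Each term has variables $(x,y,z)$, with $z$ of dimension at most $k$, and is described by at most $s$ inequalities and any number of equations. A point of a term is* admissible *if $z$ is integral. The formulation has gap $1+\epsilon$ if*

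*(a) every feasible 0/1 vector $x$ extends to an admissible point of some term, and*

*(b) every admissible point satisfies $0\le x\le 1$, and $p^Tx\le(1+\epsilon)v^Z(p)$ for all $p\ge0$.*

*It is* exact *if this holds with $\epsilon=0$.*

The coefficients, the dimension of $y$, the range of $z$ and the time needed to build the formulation are unrestricted. There are two classical exact formulations. The problem itself is an $(N,2N+1)$-formulation, and the path polytope of the dynamic program is a $(0,O(Nb))$-formulation. Our main result says that, in the worst case, there is little to be gained between these two extremes.

**Theorem 1.2** *Let $0<\delta<1$ and $c=\delta^2/10^5$. For $N$ large enough and $N^{1/c}\le\Delta\le2^{N^c}$, there is a knapsack set with $N$ items and $\sum_jw_j\le\Delta$ that has no $(N^{1-\delta},\Delta^c)$-formulation of gap $1+1/(16\Delta)$.*

Thus, for every fixed polynomial bound on the number of inequalities, polynomially large weights already force more than $N^{1-\delta}$ integer variables. With quasi-polynomial weights we come closer to $N$. Throughout, $\log$ has base 2.

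**Theorem 1.3** *For $N$ large enough there is a knapsack set with $N$ items and weights of $O(\log^4N)$ bits that has no exact $(N/\log^{34}N,\ N^{\log N})$-formulation.*

For purely linear formulations, Pokutta and Van Vyve [20] proved a lower bound of $2^{\Omega(\sqrt N)}$, recently improved to $2^{\Omega(N)}$ in [23]. Lower bounds on the number of integer variables in extended formulations were developed in [13] and [9]. The closest result to ours is due to Schade, Sinha and Weltge [21]: some knapsacks need $\Omega(N/\log^2N)$ integer variables in any formulation of subexponential size.

These knapsacks have exponentially large weights, and the method of [9], [21] requires this. It converts a mixed-integer formulation into an approximate linear one, at a cost exponential in $k$, and then applies a lower bound for linear formulations. Since a linear formulation of size $O(Nb)$ always exists, this route cannot prove more than $k=\Omega(\log(Nb))$. For polynomially large weights, the bound on $k$ in Theorem 1.2 is exponentially larger.

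#### 1.0.2 Random knapsacks

The instances behind Theorems 1.2 and 1.3 are algebraic, and one may suspect that they are exceptional. With a smaller exponent, the same obstruction is present in almost every instance.

**Theorem 1.4** *Let $c=10^{-4}$, and let $\Delta$ be an integer with $N^{1/c}\le\Delta\le2^{N^c}$. Draw the $w_j$ independently and uniformly from $\{1,\dots,\Delta\}$, and let $b$ be the weight of a uniformly random set of items. With probability tending to 1 as $N\to\infty$, there is no $(N^{0.09},\Delta^c)$-formulation of gap $1+1/(16N\Delta)$.*

#### 1.0.3 Signatures and the integrality number

Bienstock [6] gave an a priori disjunctive formulation of $\mathcal{KMAX}$ with gap $1+\epsilon$ and polynomial size for each fixed $\epsilon$. Faenza and Sanità [10] showed that this is impossible without additional variables. For the minimum problem see [5].

A related notion is the *integrality number* [19]. For a knapsack set, it is the least number of rows of an integer matrix $W$ such that

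$$\operatorname{conv}\{x\in[0,1]^N:\ w^Tx\le b,\ Wx\text{ integral}\}$$

is the knapsack polytope. For weights at most $\Delta$ it is $O(\sqrt\Delta)$, by [3], [19]. The lower bound in [3] uses weights exponential in $N$.

**Corollary 1.5** *(a) For every $a\ge1$ there is $\gamma>0$ with the following property. For $N$ large enough, there are $\epsilon=N^{-\Theta(1)}$ and a knapsack set with $N$ items that has no $(\epsilon^{-\gamma},N^a)$-formulation of gap $1+\epsilon$.*

*(b) The largest integrality number of a knapsack set with weights at most $\Delta$ is $\Delta^{\Theta(1)}$.*

*Proof.* Apply Theorem 1.2 with $\delta=1/2$ and $\Delta=N^{a/c}$. Part (a) follows with $\epsilon=1/(16\Delta)$ and $\gamma=c/(4a)$. For (b), take $a=2$. A matrix $W$ with $k$ rows gives an exact $(k,2N+1)$-formulation through the equations $z=Wx$, so $k>\sqrt N=\Delta^{c/4}$. ■

In particular, an a priori disjunction whose terms have size bounded by a fixed polynomial in $N$ needs $2^{(1/\epsilon)^{\Omega(1)}}$ terms in the worst case. Our results do not exclude formulations of size polynomial in both $N$ and $1/\epsilon$, and they do not apply to formulations that depend on the objective. We have not tried to optimize the constants.

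### 1.1 Remarks on minimum knapsack and fixed-charge sets

In each of our theorems $\epsilon\le1/(16\sum_jw_j)$. The proofs use the gap only through its consequence that admissible points satisfy

$$p^Tx\le v^Z(p)+\tfrac14\qquad\text{whenever }0\le p\le4w. \tag{1}$$

Complementing the variables gives the minimum knapsack set with demand $\sum_jw_j-b$. A formulation of that set with gap $1+\epsilon$ for all nonnegative costs also yields (1). So the theorems hold for the complemented minimum knapsack sets.

A minimum knapsack set is in turn the projection, onto the 0/1 variables, of a single-node fixed-charge flow set with incoming arcs only. Taking zero flow costs, the lower bounds extend to the third family of sets treated in [7].

### 1.2 Remarks on the method

Suppose $k$ is small. Then a large set $S$ of solutions of $w^Tx=b$ lies in one slice of one term, on which integrality hardly matters. Because $S$ is large, flipping one coordinate of a suitable solution can be repaired, within $S$, by changing a sparse random set of other coordinates. On the other hand, the arithmetic of $w$ supplies random sets with bounded independence on which no short repair exists. We show that a small linear program cannot tell the two kinds of sets apart.

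Several ingredients have earlier sources.

- Bounded independence was used against monotone circuits by Harnik and Raz [12], and against linear and semidefinite formulations in [23]. We claim no priority for this idea.
- Building a false solution by low-degree truncation is the pseudo-calibration of [4], applied to extended formulations in [8].
- The decomposition in Theorem 2.3 follows [11], [18]. Lemmas 2.1 and 2.2 are coarse forms of inequalities of the kind found in [17] and in [15], [16].
- Lemma 3.1 is the "area" argument of coding theory [2]. Lemma 3.3 adapts the slicing argument of [9].

We prove the versions that we need. The step that takes us past the logarithmic barrier is Lemma 3.2, which applies to *every* large set $S$. It lets us work in a single slice, without paying for the number of slices in the size of the linear program.

## 2 Low-degree truncations under bounded independence

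From now on $d\ge1$ is an integer, and $q,\kappa,\theta,\rho$ are reals with

$$q\ge2,\qquad \kappa\ge4qd^2,\qquad\theta=\kappa^{-8},\qquad\rho=\theta/q. \tag{2}$$

Let $Z\in\{0,1\}^n$ have independent coordinates with $\Pr[Z_i=1]=1/q$. We identify $Z$ with its support. Put $\chi_i=(qZ_i-1)/\sqrt{q-1}$, so that $|\chi_i|\le\sqrt q$. The products $\chi_I=\prod_{i\in I}\chi_i$ form an orthonormal basis for the functions of $Z$.

Independently of $Z$, let $B$ contain each index independently with probability $\theta$. Define $\omega\in\{0,1,*\}^n$ by $\omega_i=Z_i$ for $i\in B$ and $\omega_i=*$ otherwise. Let $\xi_i=\chi_i$ for $i\in B$ and $\xi_i=0$ otherwise, and write $\xi_I=\prod_{i\in I}\xi_i$. For a function $f$ of $\omega$, set

$$\mathcal Tf(Z)=\mathbf E[f(\omega)\mid Z]=\sum_I\hat f(I)\chi_I,\qquad \hat f(I)=\mathbf E[f\xi_I].$$

The formula for $\hat f(I)$ holds because, given $\omega$, the $\chi_i$ with $i\notin B$ are independent with mean zero. Let $\mathcal T_rf$ be the part of the sum with $|I|\le r$.

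The $\xi_I$ are orthogonal and $\mathbf E\,\xi_I^2=\theta^{|I|}$. By Bessel's inequality,

$$\sum_I\theta^{-|I|}\hat f(I)^2\le\mathbf Ef^2,\qquad\text{and so}\qquad\|\mathcal Tf-\mathcal T_rf\|_2^2\le\theta^{r+1}\,\mathbf Ef^2. \tag{3}$$

Our goal is to show that, for $0\le f\le1$, the polynomial $\mathcal T_{2d}f$ stays nearly nonnegative when $Z$ is only $4d$-wise independent. We first need two moment estimates.

**Lemma 2.1** *Let $\eta_1,\dots,\eta_n$ be independent with mean zero, $|\eta_i|\le\sqrt q$ and $\Pr[\eta_i\ne0]\le\vartheta$. Let $P=\sum_{|I|=r}c_I\eta_I$ with $r\ge1$, and write $\|c\|_J=(\sum_{I\supseteq J}c_I^2)^{1/2}$. For every even $m\ge2$,*

$$\|P\|_m\le(mr\sqrt q)^r\max_{|J|\le r}\vartheta^{(r-|J|)/2}\|c\|_J .$$

*Proof.* Write each $I$ as an increasing $r$-tuple, and set $c=0$ on all other tuples. Expanding $\mathbf EP^m$ gives a sum over $m\times r$ arrays of indices. Equality of entries partitions the $mr$ positions into classes, and there are at most $(mr)^{mr}$ partitions.

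Fix a partition with $v$ classes. It contributes nothing unless each class has at least two positions, all in different rows. In that case the expected product of the $\eta_i$ has absolute value at most $\vartheta^vq^{mr/2}$. It remains to bound the sum, over all assignments of indices to classes, of the product of the $m$ factors $|c|$.

Call the first two rows that meet a class its *owners*. Sum over the classes one at a time, in nonincreasing order of their second owner. At each step apply Cauchy–Schwarz to the factors of the two owners, and replace every other factor by its maximum over the index being summed.

Consider row $l$. A class that it owns has second owner at least $l$, and a class that it meets without owning has second owner less than $l$. Hence in row $l$ all the sums of squares are taken before any maximum. If row $l$ owns $o_l$ classes, its final factor is therefore at most $\max_{|J|=r-o_l}\|c\|_J$. Since $\sum_lo_l=2v$, we have $\vartheta^v=\prod_l\vartheta^{o_l/2}$. Adding over partitions and taking $m$-th roots gives the result. ■

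**Lemma 2.2** *Let $h$ be a real function of $\omega$ such that*

$$|h|\le\kappa^d,\qquad\mathbf E\big[\,|h|\ \big|\ I\subseteq B\,\big]\le\kappa^{|I|}\quad\text{for all }I. \tag{4}$$

*Then $\big(\sum_{|I|=r}\hat h(I)^2\big)^{1/2}\le(\kappa^2\sqrt\theta)^r=\kappa^{-2r}$ for $0\le r\le d$.*

*Proof.* We use induction on $r$, for all $n$ and $h$ at once. The case $r=0$ follows from (4) with $I=\emptyset$.

For $r\ge1$ put $c_I=\hat h(I)$ for $|I|=r$, and let $P=\sum_Ic_I\xi_I$ and $L=\|c\|_\emptyset$. Choose an even $m$ with $d\ln\kappa\le m\le d\kappa$. Hölder's inequality gives

$$L^2=\mathbf E[hP]\le\|h\|_1^{1-1/m}\|h\|_\infty^{1/m}\|P\|_m\le3\|P\|_m .$$

By (2), $3mr\sqrt q\le\kappa^2$. So Lemma 2.1 yields

$$L^2\le\kappa^{2r}\max_{|J|\le r}\theta^{(r-|J|)/2}\|c\|_J. \tag{5}$$

For $J\ne\emptyset$, let $\omega'$ denote the coordinates outside $J$, and define

$$h_J(\omega')=(\theta\kappa\sqrt q)^{-|J|}\,\mathbf E[h\,\xi_J\mid\omega'].$$

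Then $|h_J|\le\kappa^{-|J|}\,\mathbf E[\,|h|\mid J\subseteq B,\ \omega']$, so $h_J$ satisfies (4). Moreover $\hat h(J\cup I)=(\theta\kappa\sqrt q)^{|J|}\hat h_J(I)$ for $I$ disjoint from $J$. By induction,

$$\theta^{(r-|J|)/2}\|c\|_J\le\theta^{(r-|J|)/2}(\kappa^2\theta)^{|J|}(\kappa^2\sqrt\theta)^{r-|J|}=(\kappa^2\theta)^r .$$

Thus (5) gives $L^2\le\kappa^{2r}\max\{\theta^{r/2}L,\ \kappa^{2r}\theta^r\}$. In either case $L\le\kappa^{2r}\theta^{r/2}$. ■

Write $u_-=\max\{-u,0\}$. Let $\tilde{\mathbf E}$ denote expectation under any $4d$-wise independent law for $Z$ with marginals $1/q$. It agrees with $\mathbf E$ on polynomials of degree at most $4d$. Norms continue to refer to the fully independent law.

**Theorem 2.3** *If $0\le f\le1$, then $\tilde{\mathbf E}\,(\mathcal T_{2d}f)_-\le3\kappa^{-d/2}$.*

*Proof.* We split $f$ into pieces. Start with $g=f$. While $\mathbf Eg\ge\kappa^{-d}$, choose a set $J$, possibly empty, and $\alpha\in\{0,1\}^J$ maximizing

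$$\kappa^{-|J|}\,\mathbf E[g\mid\omega_J=\alpha],$$

and subtract from $g$ the piece $g'=g\cdot\mathbf 1[\omega_J=\alpha]$. The support of $g$ shrinks at each step, so the process ends.

The final remainder has $\mathbf Eg^2\le\mathbf Eg<\kappa^{-d}$. Since $(\mathcal T_{2d}g)^2$ has degree at most $4d$, (3) gives

$$\tilde{\mathbf E}\,|\mathcal T_{2d}g|\le\kappa^{-d/2}. \tag{6}$$

Now fix a piece $g'$, and let $g$ be the function from which it was taken. Put $a=\mathbf E[g\mid\omega_J=\alpha]$. Comparison with the empty set shows that $1\ge a\ge\kappa^{|J|-d}$, so $|J|\le d$. On the coordinates outside $J$, define $h=g(\alpha,\cdot)/a$. Then $\mathbf Eh=1$ and $0\le h\le\kappa^d$, and the maximality of $(J,\alpha)$ gives the rest of (4).

Write $\mu=\mathbf Eg'$ and $\psi=\mathbf 1[Z_J=\alpha]/\Pr[Z_J=\alpha]$, so that

$$\mathcal Tg'=\mu\,\psi\,\mathcal Th .$$

The polynomial $R=\mu\,\psi\,\mathcal T_dh$ has degree at most $2d$. We have $\mathbf E\psi^2\le q^d$ and $\mathbf Eh^2\le\kappa^d$, and $\psi$ is independent of the coordinates outside $J$. By (3),

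$$\|\mathcal Tg'-R\|_2\le\mu\,(q\theta\kappa)^{d/2}\le\mu\kappa^{-3d}.$$

Projection onto degree at most $2d$ fixes $R$ and does not increase the norm. Therefore

$$\tilde{\mathbf E}\,|\mathcal T_{2d}g'-R|\le\|\mathcal T_{2d}g'-R\|_2\le\mu\kappa^{-3d}. \tag{7}$$

Next we bound $R_-$. Write $\mathcal T_dh=1+\sum_{r=1}^dG_r$, where $G_r$ collects the terms with $|I|=r$. Put $m_r=2\lfloor d/r\rfloor$, so that $d\le rm_r\le2d$. Lemma 2.1 with $\vartheta=1$, followed by Lemma 2.2, gives

$$\|2^rG_r\|_{m_r}\le(4d\sqrt q)^r\kappa^{-2r}\le\kappa^{-r}.$$

Since $|u|\le1+u^{m}$ for even $m\ge 2$, we have $|G_r|\le2^{-r}+2^{-r}(2^rG_r)^{m_r}$. Hence, at every $Z$,

$$R_-\le\mu\,\psi\sum_{r=1}^d2^{-r}(2^rG_r)^{m_r}.$$

The right-hand side has degree at most $3d$, so its expectation may be computed under full independence. As $\mathbf E\psi=1$,

$$\tilde{\mathbf E}R_-\le\mu\sum_{r=1}^d2^{-r}\kappa^{-rm_r}\le\mu\kappa^{-d}. \tag{8}$$

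The values $\mu$ of the pieces add up to at most 1. Adding (6) to the sums of (7) and (8) over all pieces completes the proof. ■

## 3 Fractional points in small formulations

In this section $S\subseteq\{0,1\}^N$ is called *large* if $|S|\ge2^{N-\rho N/2}$. No knapsack constraint is involved yet.

**Lemma 3.1** *Let $S$ be large. There are $x^0\in S$ and an index $j_0$ with the following property. Let $t$ be obtained from $x^0$ by flipping coordinate $j_0$, and let $U$ contain each index other than $j_0$ independently with probability $\rho$. Then, with probability at least $1/2$, some $x^U\in S$ agrees with $t$ outside $U$.*

*Proof.* Let $x$ be uniform on $S$, and let $H$ denote entropy in bits. Let $e_j(u)$ be the average of $H(x_j\mid x_V)$ when $V$ contains each index other than $j$ independently with probability $u$. This function is nonincreasing and at most 1.

Give the indices independent uniform labels in $[0,1]$ and apply the chain rule in the order of the labels. We obtain

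$$N-\frac{\rho N}2\le H(x)=\sum_j\int_0^1e_j(u)\,du\le(1-\rho)N+\rho\sum_je_j(1-\rho).$$

So $e_{j_0}(1-\rho)\ge1/2$ for some $j_0$.

For each $V$, the entropy $H(x_{j_0}\mid x_V)$ is at most the probability that some member of $S$ agrees with $x$ on $V$ and differs from it at $j_0$. By averaging, for some value $x=x^0$ this event has probability at least $1/2$ over $V$. Let $U$ consist of the indices outside $V\cup\{j_0\}$. ■

Given $t$, put $D_j(x)=x_j$ if $t_j=0$ and $D_j(x)=1-x_j$ if $t_j=1$. For a set $Z$ not containing $j_0$, define the affine function

$$\varphi_Z(x)=\sum_{j\notin Z}D_j(x)+\frac1{1000\rho N}\sum_{j=1}^ND_j(x). \tag{9}$$

The first sum includes $j_0$. Functions of $x$ are applied to points in a larger space through their $x$-coordinates.

**Lemma 3.2** *Suppose $\rho N\ge1$, $s\ge1$ and*

$$10^4Ns^2\le\kappa^{d/2}. \tag{10}$$

*Let $S$ be large, with $j_0$ and $t$ as in Lemma 3.1. Let $Q$ be a polyhedron with at most $s$ inequalities that contains an extension $\ell(x)$ of every $x\in S$. Let $Z$ be a $(4d+1)$-wise independent random subset of the indices other than $j_0$, with marginals $1/q$.*

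*With probability at least $0.9$, there is a point $\hat u\in Q$, in the affine hull of $\ell(S)$, such that $\varphi_Z(\hat u)\le1/4$.*

*Proof.* An inequality that is tight on all of $\ell(S)$ is tight on its affine hull, and may be ignored. Scale the slacks $\sigma_i$ of the remaining inequalities so that each has maximum 1 on $\ell(S)$. Averaging one maximizer for each $i$ gives $\bar u\in\operatorname{conv}\ell(S)$ with $\sigma_i(\bar u)\ge1/s$ for all $i$. If no inequality remains, take any $\bar u\in\ell(S)$.

We apply Section 2 to the $n=N-1$ indices other than $j_0$. Under the fully independent law, $U=\{j:\omega_j=1\}$ has the distribution in Lemma 3.1. When a point $x^U$ exists, fix one and set

$$f_0=1,\qquad F=\ell(x^U),\qquad f_i=\sigma_i(\ell(x^U)),\qquad g_j=D_j(x^U).$$

When none exists, let all these functions be zero. Note that $g_j=0$ unless $j\in U$, and in particular $g_{j_0}=0$.

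Put $\beta=1/(200N)$. Consider the following four events, under the given law of $Z$.

1. $\mathcal T_{2d}f_0\ge1/4$. This polynomial has mean at least $1/2$ and, by (3), variance at most $\theta$. The event fails with probability at most $16\theta\le0.01$.

2. $\mathcal T_{2d}f_i\ge-\beta/s$ for every remaining inequality $i$. By Theorem 2.3, Markov's inequality and (10), the event fails with probability at most $600Ns^2\kappa^{-d/2}\le0.06$.

3. $\sum_{j\notin Z}\mathcal T_{2d}g_j\le0.01$. For $j\neq j_0$, the function $\mathcal Tg_j$ vanishes when $Z_j=0$. The square of $(1-Z_j)\mathcal T_{2d}g_j$ has degree at most $4d+1$. Its mean is therefore the same as under full independence, where it is at most $\|\mathcal T_{2d}g_j-\mathcal Tg_j\|_2^2\le\theta^{2d}$. The event fails with probability at most $100N\theta^d\le0.01$.

4. $\sum_j\mathcal T_{2d}g_j\le10\rho N$. Since $0\le\sum_jg_j\le|U|$, the left-hand side has second moment at most $\mathbf E|U|^2\le2(\rho N)^2$, by (3). The event fails with probability at most $0.02$.

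With probability at least $0.9$ all four events occur. For such $Z$, applying $\mathcal T_{2d}$ to each coordinate of $F$, define

$$\hat u=\frac{\mathcal T_{2d}F(Z)+\beta\bar u}{\mathcal T_{2d}f_0(Z)+\beta}.$$

The map $f\mapsto\mathcal T_{2d}f(Z)$ is linear, so $\hat u$ is an affine combination of points of $\ell(S)$. It therefore satisfies the equations of $Q$. Its slacks are

$$\sigma_i(\hat u)=\frac{\mathcal T_{2d}f_i(Z)+\beta\sigma_i(\bar u)}{\mathcal T_{2d}f_0(Z)+\beta},$$

which are nonnegative by events 1 and 2. Hence $\hat u\in Q$. Finally, $\varphi_Z(\bar u)\le2N$, so events 1, 3 and 4 give $\varphi_Z(\hat u)\le4(0.01+0.01+0.01)<1/4$. ■

### 3.1 Slicing along the integer variables

We use the flatness theorem of Kannan and Lovász [14] in the following form. There is an absolute constant $C$ such that, if a nonempty compact convex set in $\mathbb R^k$ contains no integer point, then $\pi^Tz$ varies by at most $Ck^2$ on it for some primitive $\pi\in\mathbb Z^k$. A set that is not full-dimensional is handled by thickening it slightly.

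**Lemma 3.3** *Let $K$ be a polytope in variables $(x,y,z)$ with $z\in\mathbb R^k$, let $K_I$ be its set of points with $z$ integral, and let $0<\gamma<1/2$. Then $K_I$ can be covered by at most $(1+Ck^2/\gamma)^k$ affine subspaces $A$ with the following property. If an affine function $\varphi$ maps $K_I$ into $[a,a']$, then*

$$\varphi\ge a-\frac{\gamma(a'-a)}{1-2\gamma}\qquad\text{on }K\cap A. \tag{11}$$

*Proof.* Call $A$ *good* if, for every $u\in K\cap A$, the set $(1-\gamma)u+\gamma(K\cap A)$ meets $K_I$. We find a cover by good subspaces by induction on $k$. If the whole space is good, as it is when $k=0$, we are done.

Otherwise, for some $u\in K$, the projection of $(1-\gamma)u+\gamma K$ onto $z$ contains no integer point. By flatness, some primitive $\pi^Tz$ varies by at most $Ck^2/\gamma$ on $K$. So $K_I$ lies in at most $1+Ck^2/\gamma$ hyperplanes on which $\pi^Tz$ is a fixed integer. After a unimodular change of $z$, each hyperplane has $k-1$ integer variables, and we apply induction within it.

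Now let $A$ be good, and let $\varphi_0$ and $\varphi_1$ be the minimum and maximum of $\varphi$ on $K\cap A$. Goodness at a minimizer and at a maximizer gives

$$(1-\gamma)\varphi_0+\gamma\varphi_1\ge a,\qquad(1-\gamma)\varphi_1+\gamma\varphi_0\le a' .$$

Subtracting, $\varphi_1-\varphi_0\le(a'-a)/(1-2\gamma)$. The first inequality says $\varphi_0\ge a-\gamma(\varphi_1-\varphi_0)$, and (11) follows. ■

## 4 Knapsack sets

We first isolate the arithmetic property that makes a knapsack hard, and then verify it for two families of weights.

**Definition 4.1** *A set $Z$ of items* blocks *$j\notin Z$ if $w_j\ne\sum_{i\in Z}u_iw_i$ for every $u\in\{0,\pm1\}^Z$ with at most $1000\rho N$ nonzero entries. The vector $w$ is* blocked *if, for each $j$, some $(4d+1)$-wise independent random subset of the other items, with marginals $1/q$, blocks $j$ with probability at least $1/4$.*

**Lemma 4.2** *Let $N$ exceed a suitable absolute constant, let $s\ge1$, and assume (2) and (10). Suppose that $w$ is blocked, that $X=\{x\in\{0,1\}^N:w^Tx=b\}$, and that*

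$$|X|\ge2^{N-\rho N/4},\qquad1\le k\le\frac{\rho N}{20\log N}. \tag{12}$$

*Then there is no $(k,s)$-formulation of gap $1+1/(16\sum_jw_j)$.*

*Proof.* Suppose there is one. Some term $Q$ contains admissible extensions $\ell(x)$ of all points in a set $X'\subseteq X$ with $|X'|\ge2^{-k}|X|$.

Let $S\subseteq X'$ be large, and take $x^0$, $j_0$ and $t$ from Lemma 3.1. By Definition 4.1 and Lemma 3.2, there are a set $Z$ that blocks $j_0$ and a point $\hat u_S\in Q$, in the affine hull of $\ell(S)$, such that the function $\varphi^S=\varphi_Z$ satisfies

$$\varphi^S(\hat u_S)\le\tfrac14. \tag{13}$$

We claim that every admissible point with $w^Tx=b$ satisfies

$$\tfrac34\le\varphi^S\le2N. \tag{14}$$

The upper bound follows from $0\le x\le1$ and $\rho N\ge1$.

For the lower bound, first let $x\in X$ and suppose $\varphi^S(x)<1$. By (9), $x$ agrees with $t$ outside $Z$ and differs from $t$ in fewer than $1000\rho N$ places. Then $w^T(x-x^0)=0$ expresses $w_{j_0}$ as a signed sum of the kind that Definition 4.1 excludes. Hence $\varphi^S\ge1$ on $X$. Every other feasible 0/1 vector has $w^Tx\le b-1$ and $\varphi^S\ge0$. Consequently

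$$2w^Tx-\varphi^S(x)\le2b-1$$

is valid for the knapsack set. The coefficients of $\varphi^S$ have absolute value at most 2, so the coefficient vector $p$ of the left-hand side satisfies $0\le p\le4w$. By (1), an admissible point violates this inequality by at most $1/4$. This proves (14).

Let $K\subseteq Q$ be the convex hull of $\ell(X')$ and of the finitely many points $\hat u_S$, one for each large $S\subseteq X'$. All points of $K$ satisfy $w^Tx=b$. Apply Lemma 3.3 with $\gamma=1/(16N)$. Since $k\le N$ and $N$ is large, it gives at most $N^{4k}$ subspaces. One of them, $A$, contains $\ell(S)$ for a set $S\subseteq X'$ with

$$|S|\ge|X|\,2^{-5k\log N}\ge2^{N-\rho N/2},$$

by (12). So $S$ is large. As $A$ contains the affine hull of $\ell(S)$, we have $\hat u_S\in K\cap A$. Now (14) and (11) give $\varphi^S(\hat u_S)\ge\frac34-4N\gamma=\frac12$, contrary to (13). ■

### 4.1 Proofs of Theorems 1.2 and 1.3

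The weights come from the standard construction of random variables with bounded independence (see [1]).

**Lemma 4.3** *Let $q$ be prime and $m=(4d+2)\lceil\log_qN\rceil$. There is a blocked vector $w$ of $N$ positive integers with $\sum_jw_j<(qN)^m$.*

*Proof.* Take distinct elements $a_1,\dots,a_N$ of the field with $q^{\lceil\log_qN\rceil}$ elements. Write $(1,a_j,\dots,a_j^{4d+1})$ in coordinates over $\mathbb F_q$, as a column $M_j\in\{0,\dots,q-1\}^m$. By the Vandermonde determinant, any $4d+2$ or fewer columns of the matrix $M$ are linearly independent modulo $q$. Set

$$w_j=\sum_{i=1}^mM_{ij}(qN)^{i-1}.$$

Adding these weights in base $qN$ produces no carries. So $\sum_jw_j<(qN)^m$, and two sets of items with equal weight have equal column sums.

Given $j$, choose $\lambda\in\mathbb F_q^m$ uniformly subject to $\lambda^TM_j=1$, and let $Z=\{i:\lambda^TM_i=0\}$. By the independence of the columns, $Z$ is $(4d+1)$-wise independent on the items other than $j$, with marginals $1/q$. A relation $w_j=\sum_{i\in Z}u_iw_i$ with $u_i\in\{0,\pm1\}$ would give $M_j=\sum_{i\in Z}u_iM_i$, and hence $\lambda^TM_j=0$. So $Z$ always blocks $j$. ■

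For these weights, let $b$ be a most frequent subset sum. Then

$$|X|\ge2^N/(qN)^m. \tag{15}$$

*Proof of Theorem 1.2.* Put

$$\kappa=N^{\delta/10},\qquad d=\left\lfloor\frac{\delta\log\Delta}{252\log N}\right\rfloor,$$

and let $q$ be a prime with $\sqrt\kappa\le q\le2\sqrt\kappa$. The bounds on $\Delta$ give $1\le d\le N^c$. So $4qd^2\le8N^{\delta/20+2c}\le\kappa$ for large $N$, and (2) holds.

We have $\lceil\log_qN\rceil\le21/\delta$, and hence $m\le126d/\delta$. It follows that $(qN)^m\le N^{2m}\le\Delta$. Also $\rho N\ge N^{1-0.85\delta}/2$, while $\log\Delta\le N^c$. With (15), this shows that (12) holds for $k=N^{1-\delta}$ and large $N$.

Finally, $d\ge\delta\log\Delta/(504\log N)$, so

$$\kappa^{d/2}\ge\Delta^{\delta^2/10080}\ge\Delta^{9c}.$$

As $N\le\Delta^c$, condition (10) holds with $s=\Delta^c$. Lemma 4.2 gives the result. ■

*Proof of Theorem 1.3.* Take $q=2$, $d=\lceil\log^2N\rceil$ and $\kappa=8d^2$. Then (2) holds, $(qN)^m=2^{O(\log^4N)}$ and $\rho=\Theta(\log^{-32}N)$. By (15), condition (12) holds for $k=N/\log^{34}N$ and large $N$. Condition (10) holds for $s=N^{\log N}$, because $s\le2^d$ and $\kappa^{d/2}\ge d^d$. Apply Lemma 4.2. ■

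### 4.2 Proof of Theorem 1.4

Put

$$L=\lceil N^{0.2}\rceil,\qquad q=4^L\Big/\binom{2L}{L},\qquad\kappa=N^{0.101},\qquad d=\left\lfloor\frac{\log\Delta}{20\log N}\right\rfloor .$$

Then $q=\Theta(N^{0.1})$ and $1\le d\le N^c$, so (2) holds for large $N$, and $\rho N=\Theta(N^{0.092})$. Moreover $\kappa^{d/2}\ge\Delta^{1/800}\ge\Delta^{12c}$, which gives (10) for $s=\Delta^c$.

There are at most $N\Delta+1$ subset sums. Whatever the weights, the probability that $|X|<2^N/(N^2\Delta)$ is therefore at most $(N\Delta+1)/(N^2\Delta)$. So (12) holds for $k=N^{0.09}$ with probability $1-o(1)$. It remains to show that $w$ is blocked with probability $1-o(1)$.

Consider the nonzero integer vectors $u$ with at most $4d+1$ nonzero entries, each of absolute value at most $L$. Their number is at most $(N(2L+1))^{4d+1}\le N^{10d}\le\sqrt\Delta$. Each satisfies $u^Tw=0$ with probability at most $1/\Delta$. So, with probability $1-o(1)$, none does. Fix such a vector $w$ and an item $j$.

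The function $\Phi(\tau)=\cos^{2L}(\pi\tau)$ is a trigonometric polynomial of period 1 and degree $L$, with mean $1/q$. Choose $\lambda$ uniformly in $[0,1]$. Given $\lambda$, place each $i\ne j$ in $Z$ independently with probability $\Phi(\lambda w_i)$. For a set $I$ of at most $4d+1$ such items,

$$\Pr[I\subseteq Z]=\int_0^1\prod_{i\in I}\Phi(\lambda w_i)\,d\lambda=q^{-|I|}.$$

Indeed, by the choice of $w$, only the product of the constant terms survives integration. Thus $Z$ is $(4d+1)$-wise independent with marginals $1/q$.

Let $\|\tau\|$ be the distance from $\tau$ to the nearest integer, and put $\zeta=(\log N)/\sqrt L$. Since $\Phi(\tau)\le\exp(-\pi^2L\|\tau\|^2)$, with probability $1-o(1)$ every $i\in Z$ has $\|\lambda w_i\|\le\zeta$. With probability $1/2$ we have $\|\lambda w_j\|\ge1/4$.

Suppose both events occur. Any signed sum $\Sigma$ of at most $1000\rho N$ weights from $Z$ then satisfies

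$$\|\lambda\Sigma\|\le1000\rho N\zeta=O(N^{-0.008}\log N)<\tfrac14,$$

so $\Sigma\ne w_j$. Hence $Z$ blocks $j$ with probability at least $1/2-o(1)$. The vector $w$ is blocked, and Lemma 4.2 completes the proof. ■
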